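# The Price of Not Knowing ρ: Self-Adaptive Methods for ρ-Demicontractive Fixed Point Problems and Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a pseudomonotone, Lipschitz continuous variational inequality and the fixed point problem of a $\rho$-demicontractive mapping $T$ in a real Hilbert space, and assume that they have a common solution. Self-adaptive extragradient methods for this problem avoid the Lipschitz constant, but their relaxation step depends on $\rho$. We determine the cost of not knowing $\rho$. Let $R$ be the initial distance to the solution set, let $\varepsilon$ be a residual tolerance, and put $K=4R^2/((1-\rho)^2\varepsilon^2)$. When $\rho$ is known, $K$ is the optimal worst-case number of evaluations for the fixed point problem alone. We construct a method that knows neither $\rho$, nor $R$, nor the Lipschitz constant, evaluates $T$ once per iteration, and needs at most $K+100\ln(K+1)+O(1)$ iterations, where the last term is independent of $R$ and $\varepsilon$. It stores all earlier cuts, and it converges strongly if $I-T$ is closed at zero. A variant storing three vectors reaches the tolerance in $6K+O(\ln(K+2))$ iterations. In infinite dimensions, every deterministic method that knows only an interval for $\rho$ needs $K+\frac12\log_2K-O(1)$ evaluations. The inertial Mann iteration with inertia in $[0,\frac12]$ loses an unbounded factor as this interval grows, under every deterministic rule for its parameters. We also obtain the optimal rate $(1+o(1))GR/\sqrt N$ for minimizing a $G$-Lipschitz convex function with $N$ exact subgradients, without knowing $G$, $R$, $N$ or the minimal value.

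**Keywords:** variational inequalities; demicontractive mapping; self-adaptive method; strong convergence; oracle complexity

**MSC:** 47H09; 47J20; 47J25; 65K15; 90C60

## 1. Introduction

Throughout, $\mathcal X$ is a real Hilbert space and $\mathcal Y\subset\mathcal X$ is nonempty, closed and convex. Given $F,T:\mathcal X\to\mathcal X$, we look for a point $r\in\mathcal Y$ with

$$\langle Fr,y-r\rangle\ge0\quad\forall y\in\mathcal Y,\qquad\text{and}\qquad Tr=r.\tag{1}$$

We write $\Omega=VI(\mathcal Y,F)\cap Fix(T)$ for the set of such points. After a translation, the starting point is the origin, and $R=\operatorname{dist}(0,\Omega)$.

The extragradient methods of Korpelevich [2], Censor et al. [3] and Tseng [4] treat the variational inequality with a step size below $1/L$, where $L$ is a Lipschitz constant of $F$. Khunpanuk, Panyanak and Pakkaranang [1] solve (1) by schemes of the form

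$$t_k=(1-\beta_k)\big[u_k+\theta_k(u_k-u_{k-1})\big],\qquad u_{k+1}=(1-\alpha_k)z_k+\alpha_kTz_k.\tag{2}$$

Here $0\le\theta_k\le\frac12$, and $z_k$ is an extragradient step from $t_k$ with a non-monotone step size that does not use $L$. Their proofs require $\alpha_k\in(a,1-\rho)$ for some $a>0$, so the demicontractivity constant must still be supplied. This restriction goes back to Măruşter [5] and to Hicks and Kubicek [6].

The two constants behave differently. A guess for $L$ can be tested on points that have been visited. In contrast, with $\ell=2/(1-\rho)$, demicontractivity reads

$$\ell\,\langle Tu-u,\,r-u\rangle\ge\|Tu-u\|^2\qquad\forall u\in\mathcal X,\ r\in Fix(T),\tag{3}$$

and this inequality involves the unknown solution.

Suppose that $\rho$ is known, $F=0$ and $\mathcal Y=\mathcal X$. By (3), the Mann iteration $u_{k+1}=u_k+\ell^{-1}(Tu_k-u_k)$ decreases $\|u_k-r\|^2$ by at least $\ell^{-2}\|Tu_k-u_k\|^2$. Hence at most

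$$K=\Big(\frac{\ell R}{\varepsilon}\Big)^2\tag{4}$$

of its iterates have residual at least $\varepsilon$. This is our benchmark.

Several ways of avoiding $\rho$ are known. One can let $\alpha_k\to0$, which weakens the preceding guarantee by an unbounded factor. The methods of Solodov and Svaiter [7] and Malitsky [8] apply to $I-T$, but need continuity or local Lipschitz continuity, which (3) does not provide. The parameter-free Halpern methods of [9,10] rely on two-point inequalities that can be tested.

The closest results come from convex minimization, where the unknown scale is $R$. The bounds of Orabona and Pál [11] and of Mishchenko and Defazio [14] exceed the optimal rate by a power of a logarithm. Carmon and Hinder [12] reduce this to a double logarithm. Defazio and Mishchenko [13] remove the factor asymptotically for each fixed function, though not in their finite-time bound. With stochastic gradients, an unbounded factor is necessary [15]. Drori and Taylor [16] attain the optimal rate without parameters, using an exact line search in each step.

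This leads to the following question.

*Can a strongly convergent method for (1) be self-adaptive in both $L$ and $\rho$, and how many extra evaluations must it make?*

We show that it can, and that the cost is an additive logarithm. Under conditions (S1) and (S2) below, we prove the following.

1. Algorithm 1 has at most $K+100\ln(K+1)+O(1)$ iterates with residual at least $\varepsilon$. It converges strongly if $I-T$ is closed at zero (Theorem 1).
2. Algorithm 2 stores three vectors and reaches the tolerance within $6K+O(\ln(K+2))$ iterations (Theorem 2).
3. In infinite dimensions, no deterministic method improves on $K$. If only an interval for $\rho$ is known, then $\frac12\log_2K-O(1)$ further evaluations are necessary (Theorem 3).
4. In infinite dimensions, scheme (2) with $\beta_k=0$ loses an unbounded factor as $\rho$ ranges over $[0,1)$, under every deterministic rule for $\theta_k$ and $\alpha_k\ne0$ (Theorem 4).

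The constants hidden here are independent of $R$ and $\varepsilon$. Corollary 1 applies the two algorithms to convex minimization with exact subgradients. There the logarithmic factors of [11,12,14] become additive terms, and Algorithm 1 attains the optimal leading constant.

Algorithm 1 averages the shrinking projection iterates [17,18] that correspond to all guesses of $\rho$. Averaging over an unknown rate is an idea from online learning [19]. Our weights come from a moving barrier, in the spirit of [20], whose integral is the area of a planar convex set. This brings in the argument behind the centre of gravity method [21,23]. The half-space for the variational inequality is that of Solodov and Tseng [22], the step size rule is the one used in [1], and the use of closedness in place of demiclosedness follows [18]. The lower bounds build on the resisting oracles of Nemirovski and Yudin [23].

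Section 2 collects the tools and assumptions. Section 3 analyses the two algorithms. Section 4 contains the lower bounds and the application, and Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $x_+=\max\{x,0\}$. The metric projection onto a nonempty closed convex set $Q$ satisfies $\langle u-P_Qu,\,y-P_Qu\rangle\le0$ for $y\in Q$. In particular,

$$\|y\|^2\ge\|P_Q(0)\|^2+\|y-P_Q(0)\|^2\qquad\forall y\in Q.\tag{5}$$

**Definition 1.**

1. $F$ is *pseudomonotone* on $\mathcal Y$ if $\langle Fu,y-u\rangle\ge0$ implies $\langle Fy,y-u\rangle\ge0$ for $u,y\in\mathcal Y$.
2. $T$ is *$\rho$-demicontractive*, where $0\le\rho<1$, if $\|Tu-r\|^2\le\|u-r\|^2+\rho\|u-Tu\|^2$ for $u\in\mathcal X$ and $r\in Fix(T)$. This is equivalent to (3) with $\ell=2/(1-\rho)\ge2$.
3. $I-T$ is *closed at zero* if $x_k\to x$ and $x_k-Tx_k\to0$ imply $Tx=x$. This holds if $T$ is continuous, and also if $I-T$ is demiclosed at zero.

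**Lemma 1** (Grünbaum [21])**.** *Let $B\subset\mathbb R^2$ be bounded and convex, with area $|B|>0$. Every closed half-plane containing the centroid of $B$ contains at least $\frac49$ of its area.*

We use the following conditions. Weak continuity of $F$ is not among them.

- **(S1)** $\Omega\ne\emptyset$.
- **(S2)** $F$ is pseudomonotone on $\mathcal Y$ and $L$-Lipschitz on $\mathcal X$, and $T$ is $\rho$-demicontractive.
- **(S3)** $I-T$ is closed at zero.

## 3. Main Results

In the first algorithm, the variable $s$ is a guess for $\ell$. The point $q_k(s)/s$ is the point nearest to the origin that satisfies all earlier cuts under this guess.

---

**Algorithm 1** Averaged Projection Method with Non-Monotone Step Size Rule.

**Step 0:** Choose $\varepsilon>0$, $\lambda_0>0$, $\mu\in(0,\frac45)$, and $\varkappa_k\ge0$ with $P=\sum_k\varkappa_k<\infty$. Set $k=0$.

**Step 1:** For $s\ge0$, put

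$$Q_k(s)=\{q\in\mathcal X:\ \langle g_j,\,q-su_j\rangle\ge\|g_j\|^2\ \text{ for }0\le j<k\},$$

$$q_k(s)=P_{Q_k(s)}(0),\qquad \varphi_k(s)=s+\|q_k(s)\|^2/\varepsilon^2,$$

with $\varphi_k(s)=+\infty$ if $Q_k(s)=\emptyset$. Integrals are taken over $\{s\ge0:\varphi_k(s)<\infty\}$. Find $\Lambda_k<\min\varphi_k$ such that $w_k=\varphi_k-\Lambda_k$ satisfies

$$\int w_k^{-2}\,ds=200\int w_k^{-3}\,ds,\tag{6}$$

and compute

$$u_k=\frac{\int q_k(s)\,w_k(s)^{-3}\,ds}{\int s\,w_k(s)^{-3}\,ds}.\tag{7}$$

**Step 2:** Compute $y_k=P_{\mathcal Y}(u_k-\lambda_kFu_k)$ and $d_k=u_k-y_k-\lambda_k(Fu_k-Fy_k)$. Let $z_k$ be the projection of $u_k$ onto $\{z:\langle d_k,z-y_k\rangle\le0\}$.

**Step 3:** Let $g_k$ be the longer of the vectors $Tu_k-u_k$ and $2(z_k-u_k)$.

**Step 4:** Compute

$$\lambda_{k+1}=\min\Big\{\lambda_k+\varkappa_k,\ \frac{\mu\|u_k-y_k\|}{\|Fu_k-Fy_k\|}\Big\},$$

omitting the second term if $Fu_k=Fy_k$. Increase $k$ by one and return to Step 1.

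---

Note that $u_0=0$. Each iteration evaluates $T$ and $P_{\mathcal Y}$ once and $F$ twice. The residual is

$$D_k=\max\{\|u_k-Tu_k\|,\ \|u_k-y_k\|\}.$$

We call a pair $(r,\ell)\in\mathcal X\times(0,\infty)$ *consistent up to $N$* if

$$\ell\,\langle g_k,\,r-u_k\rangle\ge\|g_k\|^2\qquad(0\le k<N).\tag{8}$$

The next lemma concerns Steps 2–4 and holds for any points $u_k$.

**Lemma 2.** *Assume (S1) and (S2), and let $r\in\Omega$ and $\ell=2/(1-\rho)$. Then (8) holds for all $k$. Moreover, $D_k\le\|g_k\|$ except for at most*

$$J=\frac{\ln(\lambda_0/\underline\lambda)+P/\underline\lambda}{\ln(4/(5\mu))}$$

*indices, where $\underline\lambda=\min\{\lambda_0,\mu/L\}$, and $\underline\lambda\le\lambda_k\le\lambda_0+P$.*

**Proof.** The projection inequality gives $\langle u_k-\lambda_kFu_k-y_k,\,y_k-r\rangle\ge0$, and pseudomonotonicity gives $\langle Fy_k,y_k-r\rangle\ge0$. Hence $\langle d_k,r-y_k\rangle\le0$. By the definition of $z_k$, it follows that $\langle z_k-u_k,r-u_k\rangle\ge\|z_k-u_k\|^2$. Since $\ell\ge2$, the vector $2(z_k-u_k)$ satisfies (8). So does $Tu_k-u_k$, by (3).

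The bounds on $\lambda_k$ follow by induction. Call $k$ exceptional if $\lambda_k\|Fu_k-Fy_k\|>\frac45\|u_k-y_k\|$. At such an index $\lambda_{k+1}\le\frac{5\mu}4\lambda_k$, while always $\lambda_{k+1}\le\lambda_ke^{\varkappa_k/\underline\lambda}$. As $\lambda_k\ge\underline\lambda$, there are at most $J$ exceptional indices.

At any other index, $v=u_k-y_k$ satisfies $\|v-d_k\|\le\frac45\|v\|$. Therefore

$$2\langle d_k,v\rangle\ge\|d_k\|^2+\tfrac9{25}\|v\|^2\ge\tfrac65\|d_k\|\|v\|.$$

If $v\ne0$, then $d_k\neq0$ and $\|z_k-u_k\|=\langle d_k,v\rangle/\|d_k\|\ge\frac35\|v\|$. Thus $\|g_k\|\ge D_k$. $\square$

Lemmas 3–5 concern Step 1 and hold for any vectors $g_k$.

**Lemma 3.** *Let $(r,\ell)$ be consistent up to $k$.*

*(i) The function $\varphi_k$ is convex and attains its minimum at some $s_*\ge0$. It satisfies $\varphi_k(s)\le s+s^2\|r\|^2/\varepsilon^2$ for $s\ge\ell$, and, on its domain,*

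$$\|q_k(s)-q_k(s_*)\|^2\le\varepsilon^2\big(\varphi_k(s)-\varphi_k(s_*)\big).\tag{9}$$

*(ii) Equation (6) has exactly one solution $\Lambda_k<\min\varphi_k$. This solution maximizes*

$$W_k(\Lambda)=\Lambda-100\ln\int(\varphi_k-\Lambda)^{-2}\,ds\qquad(\Lambda<\min\varphi_k),$$

*and $100\le\min w_k\le200$. The point $u_k$ is well defined.*

**Proof.** (i) By (8), $sr\in Q_k(s)$ for $s\ge\ell$, which gives the upper bound. The constraints are affine in $(q,s)$. Hence, for $s,s'$ in the domain and $a\in[0,1]$,

$$\varphi_k(as+(1-a)s')\le a\varphi_k(s)+(1-a)\varphi_k(s')-\frac{a(1-a)}{\varepsilon^2}\|q_k(s)-q_k(s')\|^2.\tag{10}$$

So $\varphi_k$ is convex. It is continuous in the interior of its domain, and (10) shows that $q_k$ is continuous there too.

The constraints are closed and $q_k(s)\in\operatorname{span}\{g_j:j<k\}$, so $\varphi_k$ is lower semicontinuous. Since $\varphi_k(s)\ge s$, it has a minimizer $s_*$. Take $s'=s_*$ in (10), bound the left side below by $\varphi_k(s_*)$, divide by $a$, and let $a\to0$. This gives (9).

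(ii) Fix $\Lambda<\min\varphi_k$. Put $w=\varphi_k-\Lambda$, $m=w(s_*)$ and $I_p=\int w^{-p}ds$. For $p\geq2$ these integrals are finite and positive. Consider the planar set

$$B=\{(\sigma s,\sigma):\ s\ge0,\ \sigma>0,\ \sigma w(s)\le1\}\cup\{(0,0)\}.\tag{11}$$

It is bounded. It is convex because the perspective function $(\tau,\sigma)\mapsto\sigma w(\tau/\sigma)$ is convex and positively homogeneous. The substitution $\tau=\sigma s$ gives

$$|B|=\tfrac12I_2,\qquad \iint_B\sigma\,h(\tau/\sigma)\,d\tau\,d\sigma=\tfrac13\int h\,w^{-3}\,ds\tag{12}$$

whenever $hw^{-3}$ is integrable.

For $x\in[0,1]$, the set $\frac xm(s_*,1)+(1-x)B$ lies in $B\cap\{\sigma\ge x/m\}$ and has area $(1-x)^2|B|$. Integrating in $x$, we see that the mean of $\sigma$ over $B$ is at least $1/(3m)$. By (12), this mean equals $2I_3/(3I_2)$. Together with $w\ge m$, this yields

$$\frac1{2m}\le\frac{I_3}{I_2}\le\frac1m.$$

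By the Cauchy–Schwarz inequality,

$$\frac d{d\Lambda}\,\frac{I_3}{I_2}=\frac{3I_4I_2-2I_3^2}{I_2^2}>0.\tag{13}$$

So $I_3/I_2=1/200$ for exactly one $\Lambda$, and there $100\le m\le200$. This $\Lambda$ maximizes $W_k$, because $W_k'=1-200I_3/I_2$. Finally, $s\le\varphi_k(s)$ and $\|q_k(s)\|\le\varepsilon\sqrt{\varphi_k(s)}$, so both integrands in (7) are bounded by multiples of $w_k^{-2}$. $\square$

Put $V_k=W_k(\Lambda_k)=\max W_k$. The next lemma is the main step.

**Lemma 4.** *If some pair is consistent up to $k+1$, then*

$$V_{k+1}\ge V_k+\min\{\|g_k\|/\varepsilon,\,1\}^2.$$

**Proof.** We may assume $g_k\ne0$. Put $\gamma=\min\{\|g_k\|/\varepsilon,1\}$, $n=g_k/\|g_k\|$, $w=w_k$ and $m=\min w\ge100$. On the domain of $\varphi_k$, define

$$Y(s)=\langle n,\,su_k-q_k(s)\rangle/\varepsilon.$$

By (7),

$$\int Yw^{-3}\,ds=0.\tag{14}$$

If $Q_{k+1}(s)\neq\emptyset$, the new cut gives $\langle n,q_{k+1}(s)-q_k(s)\rangle\ge\varepsilon(\gamma+Y(s))$. Since $Q_{k+1}(s)\subset Q_k(s)$, inequality (5) yields

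$$\varphi_{k+1}\ge\varphi_k+(\gamma+Y)_+^2.\tag{15}$$

**Case 1: $Y\le w/5$ on the whole domain.** We claim that

$$\big(w+(\gamma+Y)_+^2-\gamma^2\big)^{-2}\le w^{-2}-4\gamma Yw^{-3}.\tag{16}$$

It suffices to treat $Y\ge-\gamma$, since decreasing $Y$ below $-\gamma$ leaves the left side unchanged and increases the right side. Put $y=\gamma Y/w\le\frac15$. Because $\gamma\le1$ and $w\ge100$,

$$w+2\gamma Y+Y^2\ge w(1+2y+100y^2).$$

Also,

$$(1+2y+100y^2)^2(1-4y)\ge(1+4y+200y^2)(1-4y)=1+y^2(184-800y)\ge1.$$

This proves (16). Integrating it and using (14) and (15), we obtain

$$\int(\varphi_{k+1}-\Lambda_k-\gamma^2)^{-2}\,ds\le\int w^{-2}\,ds.$$

Since $\Lambda_k+\gamma^2<\min\varphi_{k+1}$, it follows that $V_{k+1}\ge W_{k+1}(\Lambda_k+\gamma^2)\ge V_k+\gamma^2$.

**Case 2: $Y(s_0)>w(s_0)/5$ for some $s_0$.** Let $B$ be the set (11) for $w$, and let $B'\subset B$ be the corresponding set for $\varphi_{k+1}-\Lambda_k$. At the points $(\tau,\sigma)=(\sigma s,\sigma)$ of $B\setminus\{0\}$, we compare $\widehat Y=\sigma Y(s)$ with the linear function

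$$H(\tau,\sigma)=\langle n,\,\tau u_k-\sigma q_k(s_*)\rangle/\varepsilon.$$

By (9) and $\sigma w(s)\le1$,

$$|\widehat Y-H|^2\le\sigma^2(w(s)-m)\le\sigma-m\sigma^2\le\frac1{4m}\le\frac1{400}.$$

On $B'\setminus\{0\}$, inequality (15) gives $\sigma(w+Y_+^2)\le1$, and so $\widehat Y_+^2\le\sigma-m\sigma^2\le\frac1{400}$. Consequently,

$$H\le\tfrac1{10}\quad\text{on }B'.\tag{17}$$

By (12) and (14), $\widehat Y$ has mean zero on $B$. Thus $H\ge-\frac1{20}$ at the centroid of $B$. By Lemma 1, the set $B^+=B\cap\{H\ge-\frac1{20}\}$ has area at least $\frac49|B|$.

The point $\pi=(s_0,1)/w(s_0)$ lies in $B$ and satisfies $H(\pi)>\frac15-\frac1{20}=\frac3{20}$. Hence $\frac34\pi+\frac14B^+$ is a subset of $B$, of area at least $|B|/36$, on which $H>\frac1{10}$. By (17), it is disjoint from $B'$. Therefore $|B'|\le\frac{35}{36}|B|$, and (12) gives

$$V_{k+1}\ge W_{k+1}(\Lambda_k)\ge V_k+100\ln\tfrac{36}{35}>V_k+1.\qquad\square$$

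**Lemma 5.** *Let $(r,\ell)$ be consistent up to $N$, and put $A=\|r\|/\varepsilon$. Then*

$$\sum_{k<N}\min\{\|g_k\|/\varepsilon,1\}^2\le\ell^2A^2+\ell+100\ln(4+40A+8\ell A^2).$$

**Proof.** By Lemma 4, the sum is at most $V_N-V_0$. Since $\varphi_0(s)=s$,

$$V_0=\max_{x>0}\,(100\ln x-x)=100\ln100-100.$$

Choose $h>0$ with $A^2(2\ell h+h^2)+h=100$. Then $Ah\le10$, so $100/h\le1+10A+2\ell A^2$. By Lemma 3(i), $\varphi_N\le M:=\ell^2A^2+\ell+100$ on $[\ell,\ell+h]$. With $x=M-\Lambda_N>0$, we get

$$V_N\le M-x-100\ln(h/x^2)\le M-200+200\ln200-100\ln h.$$

Hence $V_N-V_0\le\ell^2A^2+\ell+100\ln(400/h)$, which gives the assertion. $\square$

**Theorem 1.** *Assume (S1) and (S2). Let $\ell=2/(1-\rho)$, and let $K$ and $J$ be as in (4) and Lemma 2. Then Algorithm 1 is well defined, and*

$$\sum_{k=0}^\infty\min\{D_k/\varepsilon,1\}^2\le K+100\ln\big(14(K+1)\big)+\ell+J.\tag{18}$$

*In particular, the right side bounds the number of indices with $D_k\ge\varepsilon$. If (S3) also holds, then $\{u_k\}$ converges strongly to a point of $\Omega$.*

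**Proof.** Fix $r\in\Omega$. By induction and Lemmas 2 and 3, every $u_k$ is defined and $(r,\ell)$ is consistent up to every $N$.

**Claim 1:** *Inequality (18) holds.*

Put $A=\|r\|/\varepsilon$ and $K_r=\ell^2A^2$. Since $\ell\ge2$,

$$4+40A+8\ell A^2\le4+20\sqrt{K_r}+4K_r\le14(K_r+1).$$

Lemmas 2 and 5 give (18) with $K_r$ in place of $K$. Now let $\|r\|\to R$.

**Claim 2:** *The sequence $\{\Lambda_k\}$ converges.*

The functions $\varphi_k$ increase pointwise to a function $\varphi_\infty$ that is finite on $[\ell,\infty)$. With $M=K_r+\ell$, Lemma 3 gives

$$-200\le\Lambda_k\le M,\qquad w_k(s)\ge\max\{100,\,s-M\}.\tag{19}$$

Let $\Lambda$ be a cluster point of $\{\Lambda_k\}$. Then $\varphi_\infty-\Lambda\ge100$, and by dominated convergence $\varphi_\infty-\Lambda$ satisfies (6). The strict monotonicity (13) also holds for $\varphi_\infty$, so there is only one cluster point.

**Claim 3:** *The sequence $\{u_k\}$ converges strongly.*

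If $\varphi_\infty(s)<\infty$, then (5) gives

$$\|q_j(s)-q_k(s)\|^2\le\varepsilon^2\big(\varphi_j(s)-\varphi_k(s)\big)\qquad(j\ge k),$$

so $\{q_k(s)\}$ converges strongly. Extend the integrands in (7) by zero outside the domain of $\varphi_k$. Since $\varphi_k\le w_k+M$, both are bounded in norm by $Cw_k^{-2}$, with $C$ independent of $k$. They therefore tend to zero where $\varphi_\infty=\infty$, and by Claim 2 they converge at every other $s$. By (19) and dominated convergence, the numerator of (7) converges in norm and the denominator has a positive limit.

**Claim 4:** *Under (S3), the limit $\bar u$ lies in $\Omega$.*

By (18), $D_k\to0$, so (S3) gives $T\bar u=\bar u$. Along a subsequence, $\lambda_k\to\lambda>0$. Passing to the limit in $\|u_k-y_k\|\to0$ gives $\bar u=P_{\mathcal Y}(\bar u-\lambda F\bar u)$, that is, $\bar u\in VI(\mathcal Y,F)$. $\square$

The second algorithm replaces $\varphi_k$ by a constant and two affine functions. It carries only the vectors $q,q^+,q^-$ from one iteration to the next.

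---

**Algorithm 2** Three-Vector Method with Non-Monotone Step Size Rule.

**Step 0:** Choose the parameters as in Algorithm 1. Set $k=0$, $c=0$, $q=q^+=q^-=0$, $[a,b]=[0,1]$, $\Phi^+(s)=s$ and $\Phi^-(s)=0$.

**Step 1:** Put $t=(a+b)/2$ and $u_k=q/t$, and perform Steps 2–4 of Algorithm 1 to obtain $g_k$ and $\lambda_{k+1}$. If $D_k<\varepsilon$, STOP. If $\|g_k\|<\varepsilon$, go to Step 4.

**Step 2:** Put $n=g_k/\|g_k\|$ and $\Phi(s)=c+1+2(s-t)\langle n,u_k\rangle/\varepsilon$. Form a *trial state* in which $(q+\varepsilon n,\Phi,t)$ replaces $(q^+,\Phi^+,b)$ if $\langle n,u_k\rangle\ge0$, and replaces $(q^-,\Phi^-,a)$ otherwise.

**Step 3:** If both trial functions $\Phi^\pm$ are below $c+\frac12$ at some common point $s\ge0$, accept the trial state. Otherwise:

- take a convex combination of the two trial pairs $(q^\pm,\Phi^\pm)$ whose function is at least $c+\frac12$ on $[0,\infty)$, and let $q$ be its vector;
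- discard the trial state and increase $c$ by $\frac12$;
- replace $[a,b]$ by $[(2a-b)_+,\ 2b-a]$.

**Step 4:** Increase $k$ by one and return to Step 1.

---

The combination in Step 3 exists because $\Phi^+$ is always nondecreasing and $\Phi^-$ is nonincreasing. Either one of them is at least $c+\frac12$ on all of $[0,\infty)$, or they cross at a height of at least $c+\frac12$. In the latter case we take the combination with slope zero.

**Lemma 6.** *For any vectors $g_k$, let $(r,\ell)$ be consistent up to $N$, and put $A=\|r\|/\varepsilon$. Then at most $6(\ell^2A^2+\ell)+\log_2(2+4A)$ of the first $N$ iterations of Algorithm 2 reach Step 2.*

**Proof.** Call a pair $(v,\Psi)$, consisting of a vector and an affine function, *valid* if

$$\Psi(\ell)+\|\ell r-v\|^2/\varepsilon^2\le\ell+\ell^2A^2.$$

The initial pairs $(q,c)$ and $(q^\pm,\Phi^\pm)$ are valid, and convex combinations of valid pairs are valid. In Step 2, (8) gives $\langle n,\ell r-q\rangle\ge\varepsilon+(\ell-t)\langle n,u_k\rangle$. Hence

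$$\|\ell r-q\|^2\ge\|\ell r-q-\varepsilon n\|^2+\varepsilon^2+2\varepsilon(\ell-t)\langle n,u_k\rangle,$$

so $(q+\varepsilon n,\Phi)$ is valid whenever $(q,c)$ is. Thus all stored pairs remain valid, and $c\le\ell+\ell^2A^2$.

Next, the following properties always hold:

- $\Phi^+(b)\ge c+1$;
- $\Phi^-(a)\ge c+1$ or $a=0$;
- both functions are below $c+\frac12$ at some point $s\ge0$.

They hold initially and after a trial state is accepted. The point in the third property must lie in $[a,b]$. So the slope of $\Phi^+$ is at least $1/(2(b-a))$, and if $a>0$, the slope of $\Phi^-$ is at most $-1/(2(b-a))$. These bounds show that the properties persist when $c$ is increased and the interval is enlarged.

By (8), $\langle n,u_k\rangle\le\|r\|$, so the slope of $\Phi^+$ never exceeds $\max\{1,2A\}$. Hence $b-a\ge1/(2+4A)$.

Let $N_1$ count the increases of $c$, and let $N_2$ count the accepted trial states. Then $N_1\le2(\ell+\ell^2A^2)$. An increase at most triples $b-a$, and an acceptance halves it. So $N_2\le N_1\log_23+\log_2(2+4A)$. Since $2(1+\log_23)<6$, the lemma follows. $\square$

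**Theorem 2.** *Assume (S1) and (S2), and use the notation of Theorem 1. Algorithm 2 stops after at most*

$$6(K+\ell)+\log_2(2+2\sqrt K)+J$$

*iterations with $D_k\ge\varepsilon$.*

**Proof.** By Lemma 2, at most $J$ iterations have $D_k\ge\varepsilon>\|g_k\|$. Every other iteration with $D_k\ge\varepsilon$ reaches Step 2. Apply Lemma 6 with $r\in\Omega$, use $\ell\ge2$, and let $\|r\|\to R$. $\square$

## 4. Lower Bounds and an Illustration

For the lower bounds, $\mathcal X$ is infinite-dimensional, $\mathcal Y=\mathcal X$, $F=0$, and $\varepsilon>0$ is fixed. A *deterministic method* chooses each evaluation point as an arbitrary function of the earlier values of $T$. Its output is counted as an evaluation point.

Let $\mathcal T(\ell,K)$ be the class of Lipschitz continuous, $(1-2/\ell)$-demicontractive mappings $T$ such that $I-T$ is demiclosed at zero, $Fix(T)=\{r\}$ and $(\ell\|r\|/\varepsilon)^2=K$. No bound is placed on the Lipschitz constant. These mappings also satisfy the assumptions of [1].

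**Lemma 7.** *Let $\ell\ge2$ and $(\ell\|r\|/\varepsilon)^2=K$. Let $x_1,\dots,x_N$ be distinct points, and let $n_1,\dots,n_N$ be unit vectors with*

$$\langle n_j,\,r-x_j\rangle\ge\varepsilon/\ell.\tag{20}$$

*Then some $T\in\mathcal T(\ell,K)$ satisfies $Tx_j=x_j+\varepsilon n_j$ for all $j$.*

**Proof.** Consider mappings of the form

$$Tx=x+\tfrac\ell2\big(r-x+\|r-x\|\,v(x)\big).$$

For $x\ne r$, inequality (3) is equivalent to $\|v(x)\|\le1$. By (20), the prescribed values therefore correspond to vectors $v_j$ with $\|v_j\|\le1$.

Choose $0<\eta\le\varepsilon/(4\ell)$ so that the balls of radius $\eta$ about the $x_j$ are disjoint, and put

$$v(x)=\sum_j(1-\|x-x_j\|/\eta)_+\,v_j.$$

Then $T$ is Lipschitz, satisfies (3) for $r$, and has the prescribed values. Outside the balls, $Tx-x=\frac\ell2(r-x)$. In the $j$th ball, $Tx-x$ is within $\ell\eta$ of a convex combination of $\varepsilon n_j$ and $\frac\ell2(r-x_j)$, so $\langle n_j,Tx-x\rangle\ge\varepsilon/4$. Thus every sequence whose residuals tend to zero converges strongly to $r$. This gives $Fix(T)=\{r\}$ and demiclosedness. $\square$

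**Theorem 3.** *Let $2\le\ell_1\le\ell_2$, and let $K$ be a positive integer. For every deterministic method, there are $\ell\in[\ell_1,\ell_2]$ and $T\in\mathcal T(\ell,K)$ such that the first*

$$K+\Big\lfloor\log_2\Big(1+\tfrac12\big(1-\ell_1/\ell_2\big)\sqrt K\Big)\Big\rfloor$$

*evaluation points all have residual $\varepsilon$.*

**Proof.** We may assume that the method never stops or repeats a point, since deleting repetitions and appending points cannot delay its first success. We answer the $j$th point $x_j$ with $x_j+\varepsilon n_j$ and choose $\ell$ only at the end.

For $j\le K$, let $n_j$ be a unit vector orthogonal to $x_j,n_1,\dots,n_{j-1}$. Put $e=K^{-1/2}\sum_{j\le K}n_j$. For every $\ell\in[\ell_1,\ell_2]$, the point $r=\xi e$ with $\xi=\varepsilon\sqrt K/\ell$ satisfies (20) for $j\le K$. These values of $\xi$ fill an interval $I$ of length $\delta(1-\ell_1/\ell_2)\sqrt K$, where $\delta=\varepsilon/\ell_1$.

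For $j>K$, let $\bar\xi$ be the midpoint of the current interval $I$. If $\langle x_j,e\rangle\le\bar\xi$, take $n_j=e$ and retain the part of $I$ where $\xi\ge\bar\xi+\delta$. Otherwise take $n_j=-e$ and retain the part where $\xi\le\bar\xi-\delta$. Every retained $\xi$ satisfies (20), and the quantity $|I|+2\delta$ is halved.

So $I$ is still nonempty after $M$ such steps whenever $2^M\le1+\frac12(1-\ell_1/\ell_2)\sqrt K$. Choose a remaining $\xi$ and apply Lemma 7. $\square$

For $\ell_1=\ell_2$, Theorem 3 shows that the benchmark $K$ is exact. For fixed $\ell_1<\ell_2$, Theorems 1 and 3 show that the optimal worst-case count is $K+\Theta(\log K)$.

We now turn to (2) with $\beta_k=0$. Since $F=0$, it becomes the inertial Mann iteration

$$u_{-1}=u_0=0,\qquad t_k=u_k+\theta_k(u_k-u_{k-1}),\qquad u_{k+1}=t_k+\alpha_k(Tt_k-t_k).\tag{21}$$

**Theorem 4.** *Let $\theta_k\in[0,\frac12]$ and $\alpha_k\in\mathbb R\setminus\{0\}$ be chosen by any deterministic rule from the values of $T$ seen so far. Let $\Gamma$ be a positive integer and $K$ a positive multiple of $5$. Then there are $\ell\in[2,(15\Gamma)^{5\Gamma}]$ and $T\in\mathcal T(\ell,K)$ such that (21) has $\|t_k-Tt_k\|=\varepsilon$ for all $k<\Gamma K$.*

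**Proof.** We give the answers in blocks. Suppose that a block starts at index $k$. Let $O$ be a finite-dimensional subspace containing all vectors introduced so far. Choose a unit vector $e\in O$, a length $M$, and $\eta>0$ with $M\eta^2<1$.

The matrix $(\delta_{ij}-\eta^2)_{i,j\le M}$ is positive definite. So there are orthonormal vectors $n_1,\dots,n_M$ with $P_On_j=\eta e$ whose components in $O^\perp$ are linearly independent. We answer the $j$th point $t$ of the block with $t+\varepsilon n_j$.

By (21), $t\in u_k+c(u_k-u_{k-1})+\operatorname{span}\{n_1,\dots,n_{j-1}\}$, where the finite sum $c=\theta_k+\theta_k\theta_{k+1}+\cdots$ lies in $[0,1]$. Hence

$$\langle n_j,r-t\rangle=\eta\,\big\langle e,\ r-u_k-c(u_k-u_{k-1})\big\rangle\qquad(r\in O).\tag{22}$$

The directions used in all blocks are linearly independent, and each evaluation point has a nonzero coefficient on the latest one. So the evaluation points are distinct.

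At the outset, fix a unit vector $e_0$, put $b=15\Gamma$, and define

$$\ell_i=2b^{5\Gamma-i},\qquad R_i=\varepsilon\sqrt K/\ell_i,\qquad r_i=R_ie_0\qquad(1\le i\le5\Gamma).$$

For $i=1,\dots,5\Gamma$, run a block with $e=e_0$, $M=K/5$ and $\eta=2/\sqrt K$. Interrupt this process as soon as block $i$ produces an iterate of norm greater than $bR_i/6$.

If block $i$ is reached, all earlier iterates have norm at most $R_i/6$. Then $\|u_k+c(u_k-u_{k-1})\|\le R_i/2$ at its starting index $k$. By (22), its answers satisfy (20) for every pair $(r_{i'},\ell_{i'})$ with $i'\ge i$. If no interruption occurs, we obtain $\Gamma K$ answers satisfying (20) for $(r_{5\Gamma},\ell_{5\Gamma})$.

Suppose instead that block $i$ is interrupted by the iterate $u_k$. Then $\|u_{k-1}\|<\|u_k\|$, so $\langle u_k,u_k-u_{k-1}\rangle\ge0$. Run one last block with $e=-u_k/\|u_k\|$, $M=\Gamma K$ and $\eta=(2\Gamma K)^{-1/2}$. By (22),

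$$\langle n_j,r_i-t\rangle\ge\eta\,(\|u_k\|-R_i)\ge\frac{b/6-1}{\sqrt{2\Gamma}}\cdot\frac\varepsilon{\ell_i}\ge\frac\varepsilon{\ell_i}.$$

Thus all answers, at least $\Gamma K$ in number, satisfy (20) for $(r_i,\ell_i)$. In both cases Lemma 7 completes the proof. $\square$

So if only $\ell\le\bar\ell$ is known, iteration (21) loses a factor of order at least $\ln\bar\ell/\ln\ln\bar\ell$, for arbitrarily large $K$. On the same range, the factor for Algorithm 1 tends to one.

Finally, we illustrate the two algorithms on convex minimization in any real Hilbert space. Let $f:\mathcal X\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer $r$ of norm $R>0$. Fix any $\varepsilon>0$. In either algorithm, drop the residual test and use

$$g_k=-\varepsilon\,\xi_k/\|\xi_k\|,\qquad\xi_k\in\partial f(u_k),$$

in place of Steps 2–4 of Algorithm 1. Put $\Delta_N=\min_{k<N}f(u_k)-f(r)$.

**Corollary 1.** *Unless a minimizer has been reached, both methods are well defined. Whenever the respective denominator is positive, Algorithm 1 satisfies*

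$$\Delta_N^2\le\frac{G^2R^2}{N-\frac\varepsilon R\sqrt N-100\ln\big(4+48\frac R\varepsilon\sqrt N\big)},$$

*and Algorithm 2 with $\varepsilon\le R$ satisfies*

$$\Delta_N^2\le\frac{12\,G^2R^2}{N-\log_2(6R/\varepsilon)}.$$

**Proof.** Suppose $\Delta_N>0$. The subgradient inequality gives $\langle g_k,r-u_k\rangle\ge\varepsilon\Delta_N/G$ for $k<N$. So $(r,\ell)$ with $\ell=\varepsilon G/\Delta_N$ is consistent up to $N$, and the next iterate is defined.

Put $A=R/\varepsilon$ and $x=\ell A=GR/\Delta_N$. Since $u_0=0$, we have $x\ge1$. For Algorithm 1, Lemma 5 gives

$$N\le x^2+x/A+100\ln(4+48Ax).$$

If $x\ge\sqrt N$, the first bound is immediate. Otherwise replace $x$ by $\sqrt N$ in the last two terms. For Algorithm 2 with $A\ge1$, Lemma 6 gives $N\le12x^2+\log_2(6A)$. $\square$

Thus Algorithm 1 has $\Delta_N\le(1+o(1))GR/\sqrt N$, where the $o(1)$ term depends only on $N$ and $R/\varepsilon$. In infinite dimensions, no deterministic first-order method can guarantee less than $GR/\sqrt N$, even if it knows $G$, $R$ and $N$ [23,24].

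## 5. Discussion

1. The bounds count evaluations of the operators. Step 1 of Algorithm 1 makes no such evaluation, but it involves a one-parameter quadratic program with a growing number of constraints. Algorithm 2 needs a fixed number of vector operations per iteration.
2. Strong convergence is proved for Algorithm 1 only. Unlike in [1], the limit is not claimed to be the solution of least norm.
3. Lemmas 5 and 6 use (8) only at the visited points and for one point $r$. Both methods therefore adapt to the best constant along their own trajectories.
4. Both methods keep the starting point as a reference. Theorem 4 shows that tuning the relaxation and inertia in (21) cannot replace this. It does not cover (2) with $\beta_k>0$.
5. The leading constant $1$ and the logarithmic order of the second term are optimal for deterministic methods. We have not determined the best coefficient of the logarithm, and we prove no lower bound for randomized methods.
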